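# Stability of queueing networks and their fluid models through a free-horizon value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Meyn's theorem that five stability criteria are equivalent for an exponential re-entrant line under a non-idling stationary Markov policy. Three of the criteria concern the network, and two concern its possibly random fluid limits. The Lyapunov function is given by one formula: a finite-horizon cost with a quadratic terminal penalty, minimized over the horizon. The same function bounds the mean draining time of the fluid limits. We also prove Meyn's companion theorem that policy iteration, started from a stable policy, has limit points that are fluid optimal among stable non-idling policies.

## 1. Introduction

The subject of this paper is the passage from stability of a fluid limit model to stability of the network from which it arises. The central stability result of [**Mey97a**], Theorem 3.2 there, identifies a quadratic drift condition and two cost bounds for the network with $L_2$-stability of the fluid limits and with boundedness of their total cost. The results on optimal scheduling in that paper rest on this equivalence.

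The usual route from fluid limits back to the network is a drift inequality over a long, state-dependent interval. One samples the chain at the ends of successive intervals, analyzes the sampled chain, and transfers the conclusions to the original one. The method goes back to [**MM79, MT94**]. It is applied to networks in [**Dai95, DM95**] and developed further in [**FMMP08, YM13**]. It is also used in [**Sch12**], where the test function comes from a converse Lyapunov theorem for the fluid model.

The proof in [**Mey97a**] quotes the equivalence of four of the criteria from [**KM96**]. To include the total cost criterion, it must show that the fluid limits decay *uniformly*. For this it carries a conditional estimate through a weak limit by means of a smoothed indicator, bounds a supermartingale on both sides, and finishes with a diagonal argument.

We avoid both the sampled chain and the conditional estimate by considering

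$$W(x)=\inf_{n\ge0}\mathsf E_x\Big[\sum_{k=0}^{n-1}|\Phi(k)|+A|\Phi(n)|^2\Big],\tag{1.1}$$

where $|\Phi(k)|$ is the number of customers at time $k$, and $A$ is a large constant. At every state where the horizon $n=0$ is not optimal, the Markov property gives the one-step inequality $PW(x)\le W(x)-|x|$. Fluid stability shows that $n=0$ is optimal at only finitely many states. Since each state chooses its own horizon, no uniform rate of decay is needed.

As an illustration, take an M/M/1 queue with $\lambda<\mu$ and $\lambda+\mu=1$. At $x\ge1$, moving from $n=0$ to $n=1$ changes the cost in (1.1) by $A+(1-2A(\mu-\lambda))x$. This is negative for large $x$ exactly when $A$ exceeds the total fluid cost $1/(2(\mu-\lambda))$. In a network a longer horizon may be required, but any $A$ above the supremum of the expected total fluid costs still works.

For exponential re-entrant lines under non-idling policies we prove the following results of [**Mey97a**].

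- **i:** The five stability criteria are equivalent for each stationary Markov policy (Theorem 3.2 there and here).
- **ii:** When these criteria hold, the fluid limits drain in bounded mean time and then remain empty (Theorem 3.3 there and here).
- **iii:** From a stable initial policy, policy iteration never increases the fluid cost, and its limit points are fluid optimal (Theorem 5.2 there, Theorem 4.2 here).

Only the Markov property and elementary facts about weak convergence are assumed.

Several ingredients are borrowed. The inequality satisfied by (1.1) is the familiar dynamic programming inequality of optimal stopping [**Shi78**]. Variable horizons and finite-step Lyapunov functions are established tools in deterministic control [**MM93, NGGW19**], and a contraction time that depends on the fluid path appears in [**Sto95**]. From [**Mey97a**] we keep the scaling argument for (iii) $\Rightarrow$ (v), the Lipschitz bound (3.4), and the square root in the proof of Theorem 3.3. Near-monotonicity of policy iteration is due to [**Mey97b**], and Section 4 gives it in an explicit form. Our main contribution is the use of (1.1), which we have not seen applied to this problem.

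Section 2 describes the model, Section 3 contains the stability theory, and Section 4 treats policy iteration.

## 2. The Network Model and its Fluid Limits

Customers pass through buffers $1,\dots,K$ in order, and each buffer belongs to a single-server station. The state space is $\mathsf X=\mathbb Z_+^K$, the empty state is $\theta$, and $|x|=\sum_i x_i$. The arrival rate $\mu_0=\lambda$ and the service rates $\mu_1,\dots,\mu_K$ are positive and sum to one.

An action $a\in\{0,1\}^{K+1}$ has $a_0=1$ and selects at most one non-empty buffer at each station. It is *non-idling* if it selects one at every non-empty station. Let $e^1,\dots,e^K$ be the unit vectors, and put $e^0=e^{K+1}=0$. The transition law is

$$P_a(x,x+e^{i+1}-e^i)=\mu_ia_i,\qquad 0\le i\le K,$$

with the remaining probability placed on $x$. A stationary Markov policy $w$ assigns an action to each state. We write $\Phi$ for the state process and $P_w$, or simply $P$, for its kernel.

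Only finitely many states can be reached in a given number of steps. Hence for any function $f$ and any bounded stopping time $\nu$,

$$\mathsf E_x[f(\Phi(\nu))]=f(x)+\mathsf E_x\Big[\sum_{k<\nu}(Pf-f)(\Phi(k))\Big].$$

To *sum* a drift inequality means to insert it in this identity.

The population changes by at most one in each step, so $\frac12|\Phi(k+1)|^2\ge\frac12|\Phi(k)|^2-|\Phi(k)|$. Therefore, on every path,

$$\sum_{k<n}|\Phi(k)|+\tfrac12|\Phi(n)|^2\ge\tfrac12|\Phi(0)|^2,\qquad n\ge0.\tag{2.1}$$

For $\Phi(0)=x\ne\theta$, set $\phi^x(t)=\Phi(|x|t)/|x|$ when $|x|t$ is an integer, and interpolate linearly. The *fluid limit model* $\mathcal L$ consists of all limits in law of $\phi^x$ along sequences with $|x|\to\infty$. Path space carries the topology of locally uniform convergence.

The paths of $\phi^x$ are uniformly Lipschitz, and $t\mapsto|\phi^x(t)|$ is $1$-Lipschitz with initial value $1$. They therefore lie in a fixed compact set. Consequently every sequence with $|x|\to\infty$ has a subsequence along which $\phi^x\Rightarrow\phi\in\mathcal L$, and $\phi$ obeys the same bounds.

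Fix $T>0$ and let $n=\lceil T|x|\rceil$. The Lipschitz bound gives

$$\frac1{|x|^2}\sum_{k<n}|\Phi(k)|=\int_0^T|\phi^x(t)|\,dt+O(|x|^{-1}),\qquad \frac{|\Phi(n)|^2}{|x|^2}=|\phi^x(T)|^2+O(|x|^{-1}),\tag{2.2}$$

with constants depending only on $T$. The two functionals of $\phi^x$ in (2.2) are bounded and continuous on the compact set of paths. Their means thus converge whenever $\phi^x\Rightarrow\phi$.

## 3. Stability of the Network and of the Fluid Limit Model

Define the emptying time and the cost to empty by

$$\sigma=\min(k\ge0:\Phi(k)=\theta),\qquad G(x)=\mathsf E_x\Big[\sum_{k<\sigma}|\Phi(k)|\Big].$$

Note that $\mathsf E_x[\sigma]\le G(x)$. Non-idling enters only through the following comparison of time with cost.

**Lemma 3.1.** *For each $\kappa\ge0$ there is a constant $M=M(\kappa)$ such that, for every non-idling stationary Markov policy and all $x$ and $n$,*

$$\kappa\,\mathsf E_x[\sigma\wedge n]\le\tfrac12\mathsf E_x\Big[\sum_{k<\sigma\wedge n}|\Phi(k)|\Big]+M.$$

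*Proof.* Let $\ell(x)=\sum_i(K+1-i)x_i$ be the number of services still owed to the customers present. Put $m=\min_i\mu_i$ and $q=(m/2)^{\ell}$. At any $x\ne\theta$, the value of $\ell$ falls by one with probability at least $m$, so $Pq(x)\ge2q(x)$. Summing, and using $0<q\le1$, we obtain $\mathsf E_x[\sum_{k<\sigma\wedge n}q(\Phi(k))]\le1$. It remains to choose $M$ with $\kappa\le\frac12|y|+Mq(y)$ for all $y$, which is a constraint at only finitely many states. $\square$

We come to the main theorem. Conditions (i)–(v) are those of [**Mey97a**, Theorem 3.2], with a bound by a quadratic function written as $C(1+|x|^2)$. Condition (vi) is added to organize the proof.

**Theorem 3.2.** *Fix a non-idling stationary Markov policy. Each of the following conditions implies all of the others.*

**i:** *There are constants $\kappa\ge0$, $\gamma>0$ and a function $V$ with $1+\gamma|x|^2\le V(x)\le1+\gamma^{-1}|x|^2$ such that*

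$$PV(x)\le V(x)-|x|+\kappa,\qquad x\in\mathsf X.\tag{3.1}$$

**ii:** *For some $C$ and all $x$, $\ G(x)\le C(1+|x|^2)$.*

**iii:** *For some $C$, all $x$ and all $N\ge1$, $\ \sum_{k=1}^N\mathsf E_x[|\Phi(k)|]\le C(1+|x|^2)+CN$.*

**iv:** *$\mathcal L$ is $L_2$-stable, that is, $\ \lim_{t\to\infty}\sup_{\phi\in\mathcal L}\mathsf E[|\phi(t)|^2]=0$.*

**v:** *$b_0:=\sup_{\phi\in\mathcal L}\mathsf E\big[\int_0^\infty|\phi(t)|\,dt\big]$ is finite.*

**vi:** *There is a constant $A\ge\frac12$ such that each $\phi\in\mathcal L$ admits a deterministic time $T$, which may depend on the law of $\phi$, with*

$$\mathsf E\Big[\int_0^T|\phi(t)|\,dt+A|\phi(T)|^2\Big]<A.\tag{3.2}$$

*Proof.* We first show that either fluid criterion gives (vi), and that (vi) gives (i). The remaining implications are direct computations with (3.1).

**(iv) $\Rightarrow$ (vi).** Choose $T$ so that $\mathsf E[|\phi(T)|^2]\le\frac12$ for all $\phi\in\mathcal L$. Since $|\phi(t)|\le1+t$, the integral in (3.2) is less than $\frac12(1+T)^2$. Take $A=(1+T)^2$.

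**(v) $\Rightarrow$ (vi).** Since $|\phi|$ is $1$-Lipschitz and the total cost is integrable, for each $\phi\in\mathcal L$ we have

$$\mathsf E\Big[\int_T^\infty|\phi(t)|\,dt\Big]\to0,\qquad T\to\infty,\tag{3.3}$$

$$\tfrac12|\phi(T)|^2\le\int_T^\infty|\phi(t)|\,dt,\qquad T\ge0.\tag{3.4}$$

Thus $b_0\ge\frac12$, and the left side of (3.2) tends to a limit no greater than $b_0$. Any $A>b_0$ will do.

**(vi) $\Rightarrow$ (i).** Let $W_n(x)$ be the expectation in (1.1), so that

$$W=\inf_nW_n,\qquad W_0(x)=A|x|^2,\qquad W_{n+1}(x)=|x|+PW_n(x).$$

By (2.1),

$$\tfrac12|x|^2\le W(x)\le A|x|^2.\tag{3.5}$$

The set $F=\{x:W(x)=A|x|^2\}$ is finite. Otherwise it contains a sequence with $|x|\to\infty$ and $\phi^x\Rightarrow\phi\in\mathcal L$. Take $T$ from (vi) for this $\phi$. By (2.2), $W_{\lceil T|x|\rceil}(x)/|x|^2$ converges to the left side of (3.2). It is therefore eventually less than $A$, contradicting $x\in F$.

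For $x\notin F$ the term $n=0$ may be omitted from the infimum, and so

$$W(x)=|x|+\inf_{n\ge0}PW_n(x)\ge|x|+PW(x),\qquad x\notin F.\tag{3.6}$$

Hence (i) holds with $V=1+W$ and with $\kappa$ large enough to cover the finite set $F$.

**(i) $\Rightarrow$ (iv).** Let $x\ne\theta$ and $v_k=\mathsf E_x[V(\Phi(k))]-1$. Since $|\Phi(k)|\le|x|+k$, we have $\gamma v_k\le(|x|+k)\,\mathsf E_x[|\Phi(k)|]$. Then (3.1) gives

$$v_{k+1}\le\Big(1-\frac{\gamma}{|x|+k}\Big)v_k+\kappa.$$

The bounds on $V$ force $\gamma\le1$, so the factors in parentheses lie in $[0,1]$. Their product over $k<n$ is at most $\exp(-\gamma\sum_{k<n}(|x|+k)^{-1})\le(1+n/|x|)^{-\gamma}$. Hence

$$\gamma\,\mathsf E_x[|\Phi(n)|^2]\le v_n\le\gamma^{-1}|x|^2(1+n/|x|)^{-\gamma}+\kappa n.$$

Take $n=\lceil T|x|\rceil$, divide by $\gamma|x|^2$, and apply (2.2). This yields $\mathsf E[|\phi(T)|^2]\le\gamma^{-2}(1+T)^{-\gamma}$ for every $\phi\in\mathcal L$.

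**(i) $\Rightarrow$ (iii).** Summing (3.1) gives $\sum_{k=0}^N\mathsf E_x[|\Phi(k)|]\le V(x)+\kappa(N+1)$.

**(iii) $\Rightarrow$ (v).** Take $N=\lceil T|x|\rceil$ and divide by $|x|^2$. By (2.2), $\mathsf E[\int_0^T|\phi(t)|\,dt]\le C$ for all $\phi\in\mathcal L$. Now let $T\uparrow\infty$.

**(i) $\Rightarrow$ (ii).** Summing (3.1) up to $\sigma\wedge n$ gives

$$\mathsf E_x\Big[\sum_{k<\sigma\wedge n}|\Phi(k)|\Big]\le V(x)+\kappa\,\mathsf E_x[\sigma\wedge n].$$

By Lemma 3.1 the left side is at most $2(V(x)+M)$. Let $n\uparrow\infty$.

**(ii) $\Rightarrow$ (i).** Under (ii), $\sigma$ is almost surely finite, so (2.1) with $n=\sigma$ gives $G(x)\ge\frac12|x|^2$. Since $G(\theta)=0$, we also have $G(x)\le2C|x|^2$. Finally $PG(x)=G(x)-|x|$ for $x\ne\theta$. Take $V=1+G$ and $\kappa=PG(\theta)$. $\square$

We call a policy *stable* if its fluid limit model is $L_2$-stable. The proof of (i) $\Rightarrow$ (ii) did not use the quadratic lower bound on $V$. A non-idling stationary Markov policy is therefore stable as soon as

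$$\text{(3.1) has a solution with } 0\le V(x)\le C(1+|x|^2).\tag{3.7}$$

Because $A$ may be taken arbitrarily close to $b_0$, the function $W$ also gives the bound of [**Mey97a**, Theorem 3.3] on the draining time. For $\varepsilon\ge0$ let $\tau_\varepsilon(\phi)=\inf(t:|\phi(t)|\le\varepsilon)$.

**Theorem 3.3.** *For a stable non-idling stationary Markov policy, $b_0$ is finite and every $\phi\in\mathcal L$ satisfies $\mathsf E[\tau_0(\phi)]\le2b_0$. Moreover, almost surely $\phi(t)=\theta$ for all $t\ge\tau_0(\phi)$.*

*Proof.* Finiteness of $b_0$ is part of Theorem 3.2. Fix $A>b_0$, and let $W$, $F$ and $\kappa$ be as in the proof of (vi) $\Rightarrow$ (i). Note that $\theta\in F$. For $x\notin F$, Jensen's inequality, (3.6) and (3.5) give

$$P\sqrt W(x)\le\sqrt{W(x)-|x|}\le\sqrt{W(x)}-\frac{|x|}{2\sqrt{W(x)}}\le\sqrt{W(x)}-\frac1{2\sqrt A}.$$

On summing, we find that the mean entrance time to $F$ is at most $2\sqrt{AW(x)}\le2A|x|$. As $F$ is finite, for each $\varepsilon>0$ it follows that $\mathsf E_x[\tau_\varepsilon(\phi^x)]\le2A$ when $|x|$ is large. The functional $\tau_\varepsilon$ is lower semicontinuous, so this bound holds for each $\phi\in\mathcal L$. Let $\varepsilon\downarrow0$, so that $\tau_\varepsilon\uparrow\tau_0$, and then let $A\downarrow b_0$.

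For the last assertion, fix $T,\varepsilon>0$ and put $n=\lceil T|x|\rceil$. Let $\nu$ be the first $k$ with $|\Phi(k)|<\varepsilon|x|$. Since $PW\le W+\kappa$, the Markov property at $\nu$ and (3.5) give

$$\tfrac12\mathsf E_x\big[|\Phi(n)|^2;\ \nu\le n\big]\le A\varepsilon^2|x|^2+\kappa n.$$

The event $\{\nu\le n\}$ contains $\{\min_{[0,T]}|\phi^x|<\varepsilon\}$, and the latter condition defines an open set of paths. By (2.2) and lower semicontinuity,

$$\mathsf E\big[|\phi(T)|^2;\ \min\nolimits_{[0,T]}|\phi|<\varepsilon\big]\le2A\varepsilon^2,\qquad\phi\in\mathcal L.$$

Letting $\varepsilon\downarrow0$ shows that $\phi(T)=\theta$ almost surely on $\{\tau_0\le T\}$. Apply this to all rational $T$ and use continuity. $\square$

## 4. Policy Iteration and Fluid Optimality

In this section, as in [**Mey97a**, Section 5], all actions are non-idling.

Let $w$ be a stable stationary Markov policy, and put $S(x)=\mathsf E_x[\sigma]$. From $\theta$ the chain either stays at $\theta$ or moves to $e^1$. The steady state cost, which is the mean cost of a cycle from $\theta$ divided by its mean length, and the relative value function are therefore

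$$\eta=\frac{\lambda G(e^1)}{1+\lambda S(e^1)},\qquad h=G-\eta S.$$

Thus $h(\theta)=0$ and $\lambda h(e^1)=\eta$. Conditioning on the first step gives Poisson's equation,

$$P_wh(x)=h(x)-|x|+\eta,\qquad x\in\mathsf X.\tag{4.1}$$

By Lemma 3.1 and Theorem 3.2, for any $\kappa\ge\eta$,

$$-M(\kappa)\le h(x)\le C(1+|x|^2).\tag{4.2}$$

Policy iteration passes from $w^{n-1}$, with relative value function $h_{n-1}$, to a policy $w^n$ satisfying

$$P_{w^n}h_{n-1}(x)=\min_aP_ah_{n-1}(x),\qquad x\in\mathsf X.\tag{4.3}$$

A subscript $n$ marks quantities belonging to $w^n$. Convergence follows from a single monotone sequence.

**Theorem 4.1.** *Suppose that $w^0$ is a stable non-idling stationary Markov policy, and let $M=M(\eta_0)$. Then every $w^n$ is stable, and the sequences $\eta_n$ and $e^{2\eta_n}(h_n(x)+M)$ are non-negative and non-increasing. In particular $\eta_n\to\eta_*$ and $h_n\to h_*$ pointwise. Every pointwise limit point $w^*$ of $\{w^n\}$ is stable and satisfies*

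$$P_{w^*}h_*(x)=\min_aP_ah_*(x)=h_*(x)-|x|+\eta_*.\tag{4.4}$$

*Proof.* Suppose inductively that $w^{n-1}$ is stable and $\eta_{n-1}\le\eta_0$. By (4.1) and (4.3),

$$P_{w^n}h_{n-1}(x)\le h_{n-1}(x)-|x|+\eta_{n-1}.\tag{4.5}$$

By (4.2), condition (3.7) holds with $V=h_{n-1}+M$, so $w^n$ is stable. We also have

$$\tfrac12G_n-M\le G_n-\eta_{n-1}S_n\le h_{n-1}.\tag{4.6}$$

The first inequality comes from Lemma 3.1. For the second, sum (4.5) up to $\sigma\wedge N$ and let $N\to\infty$, using Fatou's lemma and $h_{n-1}(\theta)=0$.

With $\delta=\eta_{n-1}-\eta_n$, the second inequality reads $h_n\le h_{n-1}+\delta S_n$. At $e^1$ this says $-\delta/\lambda\le\delta S_n(e^1)$, so $\delta\ge0$. From (4.6) we also have $S_n\le G_n\le2(h_{n-1}+M)$. Therefore

$$0\le h_n+M\le(1+2\delta)(h_{n-1}+M)\le e^{2\delta}(h_{n-1}+M).$$

This completes the induction and proves monotonicity. The limit obeys $0\le h_*+M\le e^{2\eta_0}(h_0+M)$.

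At each state there are finitely many actions and finitely many successors. We may thus pass to the limit in (4.1) and (4.3) along a subsequence on which $w^n\to w^*$. This gives (4.4), and $w^*$ is stable by (3.7). $\square$

Write

$$J_T^w(x)=\mathsf E_x^w\Big[\int_0^T|\phi^x(t)|\,dt\Big].$$

We write $w\succeq w'$ if

$$\liminf_{T\to\infty}\liminf_{|x|\to\infty}\big(J_T^w(x)-J_T^{w'}(x)\big)\ge0.$$

This relation is transitive. Following [**Mey97a**], we call $w'$ *optimal for the fluid limit model* if $w\succeq w'$ for every stable non-idling policy $w$. The competitor $w$ may depend on the history, with its fluid limit model defined as in Section 2.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1 the following hold.*

**i:** *$w^{n-1}\succeq w^n$ for all $n\ge1$. In particular, optimality for the fluid limit model passes from $w^0$ to every $w^n$.*

**ii:** *Every pointwise limit point $w^*$ of $\{w^n\}$ is optimal for the fluid limit model.*

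**iii:** *If $h$ is the relative value function of such a policy $w^*$, or the limit $h_*$, then*

$$\lim_{T\to\infty}\limsup_{|x|\to\infty}\Big|\frac{h(x)}{|x|^2}-J_T^{w^*}(x)\Big|=0.$$

*Proof.* Let $f$ be bounded below, with $f(x)\le C(1+|x|^2)$. In each of the two cases below we sum a drift inequality over $\lceil T|x|\rceil$ steps, divide by $|x|^2$, and apply (2.2).

Suppose first that $P_af(x)\le f(x)-|x|+\kappa$ for every action $a$ that $w$ uses at $x$. Since $f$ is bounded below,

$$\limsup_{|x|\to\infty}\Big(J_T^w(x)-\frac{f(x)}{|x|^2}\Big)\le0.\tag{4.7}$$

Suppose instead that $P_af(x)\ge f(x)-|x|$ for these actions. The upper bound on $f$ gives $J_T^w(x)\ge f(x)/|x|^2-C\,\mathsf E_x^w[|\phi^x(T)|^2]-O(|x|^{-1})$. By compactness,

$$\liminf_{|x|\to\infty}\Big(J_T^w(x)-\frac{f(x)}{|x|^2}\Big)\ge-C\sup_{\phi\in\mathcal L}\mathsf E[|\phi(T)|^2].\tag{4.8}$$

Here $\mathcal L$ is the fluid limit model of $w$, so the right side vanishes as $T\to\infty$ when $w$ is stable.

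For (i) take $f=h_{n-1}$. By (4.1), the bound (4.8) applies to $w^{n-1}$, and by (4.5), the bound (4.7) applies to $w^n$.

For (ii) take $f=h_*$. By (4.4), the bound (4.8) applies to every competitor, and (4.7) applies to $w^*$.

For (iii) take $f=h$. Both bounds apply to $w^*$, by (4.1) or (4.4). $\square$

Theorem 4.2 covers every limit point of the algorithm, so it does not rely on the average cost optimality of these policies. For that property we refer to [**Mey97b**].

## 5. Conclusions

Minimizing over the horizon converts a statement about each fluid limit separately into a one-step drift inequality for the network. Uniform decay of the fluid limits then follows from that inequality, with a polynomial rate. The argument suggests two questions.

1. *Is there an equally short proof for general service and interarrival distributions?*
2. *Would a truncation of (1.1) to finitely many horizons be a useful starting point for value iteration?*

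## References

[Dai95] J. G. Dai, *On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models*, Ann. Appl. Probab. **5** (1995), 49–77.

[DM95] J. G. Dai and S. P. Meyn, *Stability and convergence of moments for multiclass queueing networks via fluid limit models*, IEEE Trans. Automat. Control **40** (1995), 1889–1904.

[FMMP08] G. Fort, S. Meyn, E. Moulines, and P. Priouret, *The ODE method for stability of skip-free Markov chains with applications to MCMC*, Ann. Appl. Probab. **18** (2008), 664–707.

[KM96] P. R. Kumar and S. P. Meyn, *Duality and linear programs for stability and performance analysis of queueing networks and scheduling policies*, IEEE Trans. Automat. Control **41** (1996), 4–17.

[Mey97a] S. P. Meyn, *Stability and optimization of queueing networks and their fluid models*, Mathematics of Stochastic Manufacturing Systems, Lectures in Appl. Math., vol. 33, Amer. Math. Soc., 1997.

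[Mey97b] S. P. Meyn, *The policy iteration algorithm for average reward Markov decision processes with general state space*, IEEE Trans. Automat. Control **42** (1997), 1663–1680.

[MM79] V. A. Malyshev and M. V. Menshikov, *Ergodicity, continuity and analyticity of countable Markov chains*, Trudy Moskov. Mat. Obshch. **39** (1979), 3–48.

[MM93] H. Michalska and D. Q. Mayne, *Robust receding horizon control of constrained nonlinear systems*, IEEE Trans. Automat. Control **38** (1993), 1623–1633.

[MT94] S. P. Meyn and R. L. Tweedie, *State-dependent criteria for convergence of Markov chains*, Ann. Appl. Probab. **4** (1994), 149–168.

[NGGW19] N. Noroozi, R. Geiselhart, L. Grüne, and F. R. Wirth, *Control of discrete-time nonlinear systems via finite-step control Lyapunov functions*, arXiv:1908.09660, 2019.

[Sch12] M. Schönlein, *A Lyapunov view on positive Harris recurrence of multiclass queueing networks*, arXiv:1209.1554, 2012.

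[Shi78] A. N. Shiryaev, *Optimal Stopping Rules*, Springer-Verlag, New York, 1978.

[Sto95] A. L. Stolyar, *On the stability of multiclass queueing networks: a relaxed sufficient condition via limiting fluid processes*, Markov Process. Related Fields **1** (1995), 491–512.

[YM13] S. Yüksel and S. P. Meyn, *Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels*, IEEE Trans. Automat. Control **58** (2013), 47–59.
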